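# The Best Learnable Representation of a Stationary Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among the Bayesian representations $\mu=\int\mu_\theta\,d\lambda(\theta)$ of a process, Jackson, Kalai and Smorodinsky single out the one given by the tail field. We ask whether this representation, or any other, contains everything of value that is learnable. We treat all finite-state stationary processes. A parameter is 'learnable' if its effect on one-step forecasts vanishes outside a set of dates of density zero. Value is measured in planning problems, solved in advance, in which each of $n$ dates affects the payoff by at most $1/n$.

We show that a best learnable representation exists if and only if almost every ergodic component is isomorphic to the product of a zero-entropy system and an i.i.d. process. In that case the tail field is best. Otherwise there is a constant $\Delta>0$ such that every learnable representation is dominated by another, learnable and sufficient for prediction, which asymptotically earns at least $\Delta$ more in suitable problems. We identify $\Delta$ within a factor of two, and show that it can be arbitrarily close to its largest possible value even when the tail field is trivial.

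## 1 Introduction

An economist who writes the law of a process as $\mu=\int\mu_\theta\,d\lambda(\theta)$ divides her uncertainty in two. There is a parameter $\theta$, which she hopes to learn, and there is the randomness that remains once $\theta$ is given. The law $\mu$ does not say where to draw the line.

Jackson, Kalai and Smorodinsky (1998), henceforth JKS, draw it by two requirements. The parameter should be *learnable*: after enough observation, being told $\theta$ no longer changes one's forecasts. It should also be *sufficient for prediction*: once $\theta$ is known, early observations say nothing about the distant future. Under a mixing condition they find that the tail field meets both requirements, and that all representations meeting both eventually agree on events involving a fixed number of consecutive dates. Al-Najjar and Shmaya (2014) show that the tail field meets both requirements for every finite-state stationary process, if forecasts may err on a set of dates of density zero.

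These results suggest that the tail field exhausts the learnable structure of a process, and JKS propose using it to compute the value of information. This paper determines when the suggestion is right. The difficulty is that agreement on every fixed number of dates need not imply agreement on the long run.

**Example 1:** Time is divided into independent rounds. Round $k$ displays $k$ fair coins $y\in\{0,1\}^k$, followed by the parities of all $2^k$ subsets of these coins. The tail field is trivial. Let $\theta$ report each coin of round $k$, independently, and correctly with probability $(1+k^{-1/3})/2$.

The rounds remain independent given $\theta$, so $\theta$ is sufficient for prediction. From round $k$ on, every nonconstant parity of unseen coins has bias at most $k^{-1/3}$ given $\theta$. Hence $\theta$ changes the forecast of any $\ell$ outcomes by at most $2^\ell k^{-1/3}$, and it is learnable in the sense of JKS.

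Now let $n$ be the last date of round $k$. Offer a prize of $2^{k-1}/n\approx 1/4$ for guessing at least $k/2+k^{2/3}/4$ of that round's coins. Different values of $y$ produce paths that differ at $2^{k-1}$ dates or more. So the payoffs of two paths differ by no more than the fraction of dates at which the paths differ. Yet as $k$ grows, someone who knows $\theta$ wins with probability tending to one, and someone who knows the tail field wins with probability tending to zero.

This process is not stationary. We shall see that stationary processes can behave in the same way, and we shall identify those that do.

**Best Representations.** Consider a planner who chooses once, for a horizon of $n$ dates, and whose payoff changes by at most $1/n$ when the outcome at one date changes. We compare parameters by what they are worth to her. A learnable representation is *best* if, as $n$ grows, no other learnable representation is worth more in any such problem. From here on the process is stationary with finitely many states, and learnability has the density sense of Al-Najjar and Shmaya.

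**Our Main Results.** To each process we attach a number $\Delta\in[0,1]$. No learnable representation improves asymptotically on the tail field by more than $\Delta$. On the other hand, *every* learnable representation can be improved by $\Delta$, at no asymptotic loss in any problem, by one that is learnable and sufficient for prediction. Thus refining the tail field does nothing to shrink the gap.

We then show that $\Delta$ is, within a factor of two, the distance from the process to those that are driven by a deterministic pattern and independent coins. It vanishes exactly when almost every ergodic component is isomorphic to the product of a deterministic part and an i.i.d. part.

**Relationship to de Finetti's Theorem.** De Finetti's theorem yields a parameter given which the process is i.i.d. To cover more processes, JKS give up the i.i.d. conclusion. Our results show that a form of it cannot be given up. If any learnable parameter is best, then the randomness left over by the tail field is i.i.d. after a stationary recoding. For an ergodic process the conclusion reads
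$$X_t=F\big(T^t\tau,\ (\xi_{t+s})_{s\in\mathbb Z}\big),$$
where $\tau$ generates the tail field, $T$ describes its deterministic evolution, and the $\xi_t$ are i.i.d. and independent of $\tau$.

Exchangeable processes have $\Delta=0$. So do stationary Markov chains with an unknown transition matrix, since an irreducible chain is isomorphic to the product of a finite cycle and an i.i.d. process (Adler, Shields and Smorodinsky (1972)). The next example is on the other side.

**Example 2:** A trader follows a simple random walk along a line of markets. Each market is permanently good or bad, according to independent fair coins. At each date we observe her step and the quality of her current market. This process is stationary and has a trivial tail field (Meilijson (1974)), so its tail representation has a single component. It is not isomorphic to an i.i.d. process (Kalikow (1982)). By our results it has no best learnable representation. It has instead an infinite sequence of representations, all learnable and sufficient for prediction, each improving on the last by the same amount.

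**Relationship to Ergodic Theory.** We rely on two deep results: the weak Pinsker theorem of Austin (2018) and the relative isomorphism theory of Thouvenot (1975a). Products of zero-entropy and i.i.d. systems were studied by Thouvenot (1975b). When the tail field is trivial, the statement that $\Delta=0$ exactly for processes isomorphic to i.i.d. ones is in substance Thouvenot's 'extremality' criterion; see Thouvenot (2002) and Marton and Shields (1994).

Three things are needed beyond that criterion. Finite-horizon signals must be assembled into a single representation that meets the two requirements. Every candidate for a best representation must be ruled out, and candidates need not respect stationarity. Finally, payoffs depend only on the outcomes and not on the tail parameter, so the relative form of the criterion does not apply directly.

## 2 Definitions

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process with values in a finite set $K$. It need not be ergodic. The observer sees $X_1,X_2,\dots$, and $\mu$ is the law of this sequence. Write $X^n=(X_1,\dots,X_n)$, and define $X_{\le t}$ and $X_{>t}$ in the obvious way. We use $H$ for entropy, $I$ for mutual information, $h$ for entropy rate, and $\|\cdot\|$ for total variation distance. Logarithms are natural.

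### Representations

A *representation* is a random variable $\theta$, with values in a standard Borel space, that is jointly distributed with $X$. Its law is $\lambda$, and its components $\mu_\theta$ are the conditional laws of $(X_1,X_2,\dots)$. When only one horizon $n$ matters we call such a variable a *signal*. We write $P_\theta$ for the conditional law of $X^n$ given $\theta$.

The tail field is $\mathcal T=\bigcap_n\sigma(X_{>n})$. The *tail representation* is a random variable $\tau$ that generates $\mathcal T$ up to null sets.

### Sufficiency for Prediction and Learnability

**Definition:** $\theta$ is *sufficient for prediction* if for $\lambda$-a.e. $\theta$ and every $t$,
$$\lim_n\ \sup_{A\in\sigma(X_{>n})}|\mu_\theta(A\mid X^t)-\mu_\theta(A)|=0\qquad\mu_\theta\text{-a.s.}$$

This is the definition of JKS. It is equivalent to almost every $\mu_\theta$ being trivial on $\mathcal T$. In particular, it implies that $\tau$ is a.s. a function of $\theta$.

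Let $p_t$ be the law of $X_{t+1}$ given $X^t$, and $p_t^\theta$ its law given $(X^t,\theta)$.

**Definition:** $\theta$ is *learnable* if $\frac1n\sum_{t<n}\|p_t^\theta-p_t\|\to0$ a.s. It is *natural* if it is learnable and sufficient for prediction.

Al-Najjar and Shmaya (2014) call the first property weak learnability. They prove that $\tau$ is natural. They also show that $\tau$ can fail the stronger requirement of JKS, that forecasts agree at all late dates.

### The Value of a Representation

For $x,y\in K^n$, let $\rho(x,y)$ be the fraction of dates at which they differ. Call $\phi:K^n\to\mathbb R$ *Lipschitz* if $|\phi(x)-\phi(y)|\le\rho(x,y)$.

**Definition:** A *planning problem* of horizon $n$ is a function $u:A\times K^n\to\mathbb R$, with $A$ finite and every $u(a,\cdot)$ Lipschitz. The value of $\theta$, and the *gain* of $\theta'$ over $\theta$, are
$$v(u,\theta)=E\max_{a\in A}E[u(a,X^n)\mid\theta],\qquad G_n(\theta'\mid\theta)=\sup_u\,[v(u,\theta')-v(u,\theta)].$$

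For instance, $a$ may be a costly menu of schedules, one of which is picked after $X^n$ is known and earns the average of stage payoffs in $[0,1]$. Gains satisfy the triangle inequality. They lie in $[0,1]$, even if $\theta'$ is perfect foresight.

**Definition:** $\theta'$ *dominates* $\theta$ if $G_n(\theta\mid\theta')\to0$. A learnable representation is *best* if it dominates every learnable representation.

For laws $P,Q$ on $K^n$, let $\bar d(P,Q)$ be the least expected value of $\rho$ under a coupling of $P$ and $Q$. By Kantorovich duality it is also the largest value of $\int\phi\,dP-\int\phi\,dQ$ over Lipschitz $\phi$. Hence
$$G_n(\theta'\mid\theta)\le G_n((\theta,\theta')\mid\theta)\le E\,\bar d(P_{\theta,\theta'},P_\theta).\tag{1}$$

Our results are stated in terms of the value of a vanishing rate of information, over and above that of the tail field:
$$\Delta(\mu)=\lim_{\delta\downarrow0}\ \limsup_n\ \sup\{G_n(V\mid\tau):\ I(V;X^n)\le\delta n\}.\tag{2}$$

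### Processes Driven by Coins

**Definition:** A $K$-valued process is *coin-driven* if it has the law of
$$Y_t=f(Z_{t-m},\dots,Z_{t+m};\ \xi_{t-m},\dots,\xi_{t+m}),\tag{3}$$
where $Z$ is a finite-state stationary process with $h(Z)=0$, the $\xi_t$ are i.i.d. uniform on $[0,1]$ and independent of $Z$, and $f$ is measurable.

Zero entropy means that the past of $Z$ determines its future. Let $D(\mu)$ be the infimum of $\Pr(X_0\ne Y_0)$ over stationary pairs $(X,Y)$ with $Y$ coin-driven. This is the Ornstein distance from $\mu$ to the coin-driven processes.

**Definition:** $\mu$ *splits* if almost every ergodic component of $X$ is isomorphic, as a measure-preserving system, to the product of a zero-entropy system and an i.i.d. process. Either factor may be trivial.

## 3 The Main Theorems

Theorems 1–3 hold for every finite-state stationary process. The first says that a single natural representation can stand in for all signals that respect a given sublinear bound on information.

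**Theorem 1:** *Let $0\le r(n)=o(n)$. There is a natural representation $\theta^*$ such that*
$$\sup\{G_n(V\mid\theta^*):\ I(V;X^n)\le r(n)\}\to0.$$

Every learnable $\theta$ has $I(\theta;X^n)=o(n)$, by Lemma 1 in the appendix. So once the speed of learning is fixed, one representation dominates all that are learned at that speed. It may itself be learned more slowly. The next theorem measures what remains to be gained.

**Theorem 2:** *For every learnable $\theta$ there is a natural $\theta^*$ that dominates $\theta$ and satisfies*
$$\liminf_nG_n(\theta^*\mid\theta)\ge\Delta(\mu).$$
*If $\theta$ is natural, then $\limsup_nG_n(\theta'\mid\theta)\le\Delta(\mu)$ for every learnable $\theta'$.*

This gives the requirements of JKS a decision-theoretic foundation. Define the regret of $\theta$ as the supremum of $\limsup_nG_n(\theta'\mid\theta)$ over learnable $\theta'$. Among learnable representations the least possible regret is $\Delta(\mu)$, and every natural representation attains it. We next identify this number.

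**Theorem 3:** *$D(\mu)\le\Delta(\mu)\le2D(\mu)$. Moreover, $\Delta(\mu)=0$ if and only if $\mu$ splits.*

The regret can be nearly as large as any gain can be.

**Theorem 4:** *For every $\epsilon>0$ there are a finite set $K$ and a stationary $K$-valued process with trivial tail field such that $\Delta(\mu)>1-\epsilon$.*

Theorems 1–3 combine as follows.

**Corollary 1:** *For a finite-state stationary process the following are equivalent.*

1. *A best learnable representation exists.*
2. *The tail representation is best.*
3. *Every natural $\theta$ satisfies $E\,\bar d(P_\theta,P_\tau)\to0$ as $n\to\infty$.*
4. *$\mu$ splits.*

*If they fail, then for any countable family of learnable representations $\theta_i$ there is a natural $\theta^*$ that dominates them all, with $\liminf_nG_n(\theta^*\mid\theta_i)\ge\Delta(\mu)>0$ for every $i$.*

Condition 3 is the long-run counterpart of the uniqueness theorem of JKS. It asks that natural representations agree on all Lipschitz statistics of a long path.

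## 4 Discussion of Learnability

It may seem odd that a learnable parameter has any value. Learnability says that, at most late dates, $\theta$ tells the observer little about the next $L$ outcomes when $L$ is fixed. It does not preclude $\theta$ from saying something decisive about stretches whose length grows slowly. The problems in the proof of Theorem 2 are built from such stretches.

More experience does not remove the regret. The proof of Theorem 2 uses only two properties of a natural $\theta$: that $I(\theta;X^n)=o(n)$, and that $\theta$ determines $\tau$. The infinite history $X_{\le0}$ has both. An observer who has watched the process forever therefore has regret exactly $\Delta(\mu)$.

When $\mu$ splits, our conclusions apply in particular to representations that are learnable in the all-dates sense of JKS. When it does not, the improving representations we construct are shown to be learnable only in the density sense. Example 1 exhibits a gain under the all-dates definition. We do not know whether such a gain occurs for every stationary process that has a trivial tail field and fails to split.

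## 5 Additional Remarks

Although planning problems are defined in terms of the outcomes $X_t$, Corollary 1 shows that the existence of a best representation is unchanged by any invertible stationary recoding into a finite state space. Existence also passes to coarser observations, since applying a function to each $X_t$ cannot increase $D$. In particular it holds for all mixtures of stationary finite-state hidden Markov processes.

Our planner commits at the outset. If she may also act as outcomes arrive, the class of problems grows, and the lower bounds on gains remain valid. We make no claim about the upper bounds in that case. The recoding in (3) may depend on future coins, and a dynamic theory would presumably have to exclude this.

## Appendix: Proofs

We use two standard facts of entropy theory (see Glasner (2003) and Gray (2011)).

**(F1)** Up to null sets, $\mathcal T=\bigcap_k\sigma(X_{\le-k})$. This shift-invariant field is the Pinsker factor of $X$. The shifts of any finite-valued $\mathcal T$-measurable variable form a process of zero entropy.

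**(F2)** Let $\mathcal Z$ be generated by countably many finite-state processes $Z^i$ that are jointly stationary with $X$. Then
$$H(X^n\mid X_{\le0},\mathcal Z)=H(X^n\mid X_{>n},\mathcal Z)=n\,h(X\mid\mathcal Z),\qquad h(X)-\sum_ih(Z^i)\le h(X\mid\mathcal Z)\le h(X).$$

In particular,
$$I(\tau;X^n)\le e_n:=I(X_{\le0};X^n)=H(X^n)-nh(X)=o(n).$$

The two deeper results are the following.

**Theorem A** [Austin (2018)]: *For every $\epsilon>0$, every ergodic automorphism of a standard probability space is isomorphic to the product of a system of entropy less than $\epsilon$ and a possibly trivial i.i.d. process.*

**Theorem B** [Thouvenot (1975a); see also Rahe (1978)]: *Let $X$ be ergodic, and let $\beta_n=E\,\bar d(P_{X_{\le0}},P_\tau)$ at horizon $n$. If $\beta_n\to0$, then $X$ is isomorphic to the product of its Pinsker factor and a possibly trivial i.i.d. process.*

Theorem B is the relative very weak Bernoulli criterion, applied to the Pinsker factor.

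Gains depend on a signal $V$ only through the law of $(V,X^n)$. When computing them we may therefore *resample* $V$, that is, take it conditionally independent of all other variables given $X^n$. Then for any other variable $S$,
$$I(V;X^n\mid S)\le I(V;X^n,S)=I(V;X^n).\tag{4}$$

For a finite-valued $U$, let $\Pr(U\mid\mathcal G)$ denote the conditional probability of its realized value. Put $\iota_n(\mathcal G)=\log[\Pr(X^n\mid\mathcal G)/\Pr(X^n)]$. Part (b) of the first lemma is due to Lehrer and Smorodinsky (1996).

**Lemma 1:** *(a) If $\theta$ is learnable, then $I(\theta;X^n)=o(n)$. (b) If $\limsup_n\iota_n(\theta)/n\le0$ a.s., then $\theta$ is learnable.*

**Proof:** For (a), write $I(\theta;X^n)=\sum_{t<n}E[H(p_t)-H(p_t^\theta)]$. Use bounded convergence and the uniform continuity of entropy on the simplex.

For (b), let $a_t=\sum_{x\in K}\sqrt{p_t(x)p_t^\theta(x)}$. Then $e^{-\iota_n(\theta)/2}/\prod_{t<n}a_t$ is a nonnegative martingale for the fields $\sigma(\theta,X^n)$, so it is a.s. bounded. Hence, a.s.,
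$$\sum_{t<n}(1-a_t)\le-\sum_{t<n}\log a_t\le\iota_n(\theta)/2+O(1).$$
Now use $\|p_t^\theta-p_t\|^2\le2(1-a_t)$ and the Cauchy–Schwarz inequality. ∎

Call a law on $K^n$ *$m$-local* if it is the law of $(f_t(\xi_{t-m},\dots,\xi_{t+m}))_{t=1}^n$ for some functions $f_t$ and independent uniform $\xi_t$. The next lemma applies the transportation method of Marton (1986).

**Lemma 2:** *Let $n\ge2m$. Let $Q_S$ be an $m$-local law depending measurably on a signal $S$, with $E\,\bar d(P_S,Q_S)\le\epsilon$. Then for every signal $V$,*
$$E\,\bar d(P_{S,V},Q_S)\le\epsilon+(2m+1)\sqrt{I(V;X^n\mid S)/n}.$$

**Proof:** Let $Q$ be $m$-local and $\phi$ Lipschitz. Under $Q$, $\phi$ is a function of at most $2n$ independent variables, each of which changes it by at most $(2m+1)/n$. The bounded differences inequality gives
$$\log\int e^{s(\phi-\int\phi\,dQ)}\,dQ\le\frac{s^2(2m+1)^2}{4n}.$$
By the variational formula for relative entropy, for any law $\nu$ and any $s>0$,
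$$\int\phi\,d\nu-\int\phi\,dQ\le\frac{\mathrm{KL}(\nu\|Q)}{s}+\frac{s(2m+1)^2}{4n}.$$
Optimizing over $s$ yields $\bar d(\nu,Q)\le(2m+1)\sqrt{\mathrm{KL}(\nu\|Q)/n}$.

Now draw $Y\in K^n$ from an optimal coupling of $P_S$ and $Q_S$, conditionally independently of $V$ given $(S,X^n)$. Let $\nu$ be the law of $Y$ given $(S,V)$. Then $E\,\bar d(P_{S,V},\nu)\le E\rho(X^n,Y)\le\epsilon$. Also
$$E\,\mathrm{KL}(\nu\|Q_S)=I(V;Y\mid S)\le I(V;X^n\mid S).$$
The triangle inequality and Jensen's inequality finish the proof. ∎

**Lemma 3:** *For every $\epsilon>0$ there are a stationary triple $(X,Z,\xi)$ and a process $Y$ as in (3), with $h(Z)<\epsilon$ in place of $h(Z)=0$, such that $\Pr(X_0\ne Y_0)<\epsilon$. If $\mu$ splits, one can take $h(Z)=0$.*

**Proof:** Apply Theorem A to an ergodic component $\nu$. The factor of small entropy has a finite generator by Krieger's theorem, which gives $Z$. The i.i.d. factor can be generated from uniform variables $\xi_t$. Thus $X_0$ is a function of $(Z,\xi)$. Approximate it, with error probability below $\epsilon/2$, by a function $f$ of finitely many $Z_t$ and finitely many binary digits of the $\xi_t$. Call $f$, together with its window and the alphabet $\{1,\dots,q\}$ of $Z$, a code. There are countably many codes.

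For each code, the stationary laws of $(X,Z,\xi)$ with the required independence, entropy and error form a Borel set. By the Jankov–von Neumann selection theorem we can choose, measurably for almost every $\nu$, a code $c(\nu)$ and such a law with $X$-marginal $\nu$. Mix these laws according to the ergodic decomposition.

Keep a finite set of codes that serves all components but a set of probability less than $\epsilon/2$. Replace $Z_t$ by $(c(\nu),Z_t)$ on the components that are served, and by a constant symbol on the rest. The sequence $\xi$ is independent of $(\nu,Z)$, and the entropy rate of a mixture is the average of the entropy rates. This proves the first statement. If $\mu$ splits, use the splitting in place of Theorem A. ∎

**Lemma 4:** *Given $\theta$, let $\theta^*$ generate $\bigcap_k\sigma(\theta,X_{>k})$ up to null sets. Then $\theta^*$ is sufficient for prediction.*

**Proof:** Up to null sets, $\sigma(\theta^*,X_{>k})=\sigma(\theta,X_{>k})$. So for every cylinder $B$, reversed martingale convergence gives $\Pr(B\mid\theta^*,X_{>k})\to\Pr(B\mid\theta^*)$ a.s. There are countably many cylinders. Hence almost every component $\nu=\mu_{\theta^*}$ satisfies, for all of them,
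$$\sup_{A\in\sigma(X_{>k})}|\nu(A\cap B)-\nu(A)\nu(B)|\le\int|\nu(B\mid X_{>k})-\nu(B)|\,d\nu\to0.$$
Dividing by $\nu(B)$, when it is positive, gives the result. ∎

**Proof of Theorem 1:** For each $j\ge1$, Lemma 3 with $\epsilon=4^{-j}$ gives a process $Z^j$ and a window $m_j$. Place the $Z^j$ on one space, conditionally independent given $X$. They are then jointly stationary with $X$. Let $\mathcal Z_j=\sigma(Z^i:i\ge j)$.

The chain rule gives
$$\iota_n(\mathcal Z_j\vee\sigma(X_{>n}))=-\log\Pr(X^n)+\sum_{t=1}^n\log\Pr(X_t\mid X_{>t},\mathcal Z_j).$$
By the Shannon–McMillan–Breiman and Birkhoff theorems, this quantity divided by $n$ converges a.s. and in mean to a limit $\varphi_j$. By (F2), $E\varphi_j\le2\cdot4^{-j}$. Also $\varphi_j\ge0$ a.s., because $Ee^{-\iota_n(\mathcal G)}\le1$ for every $\mathcal G$. Hence $\Pr(\varphi_j\ge2^{-j})\le2^{1-j}$.

Given integers $n_1<n_2<\cdots$, define
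$$W_j=(Z_t^j:\ 1-m_j\le t\le n_j+m_j),\qquad U_j=(W_1,\dots,W_{j-1}).$$
For $j=2,3,\dots$ in turn, choose $n_{j-1}$ so large that:

(i) $n_{j-1}\ge2m_j$, and $(2m_j+1)\sqrt{r(n)/n}\le1/j$ for all $n>n_{j-1}$;

(ii) with probability at least $1-2^{2-j}$, we have $\iota_n(\mathcal Z_j\vee\sigma(X_{>n}))\le2^{1-j}n$ for all $n>n_{j-1}$;

(iii) $H(U_j)\le2\cdot4^{1-j}n_{j-1}$.

Condition (iii) can be met because $h(Z^{j-1})<4^{1-j}$ and $W_1,\dots,W_{j-2}$ are already fixed. Let $\theta=(W_1,W_2,\dots)$, and let $\theta^*$ be given by Lemma 4. It is sufficient for prediction and determines every $W_j$.

*Value.* Let $n_{j-1}<n\le n_j$. Given $W_j$, the first $n$ terms of the $j$th approximating process have an $m_j$-local law, whose expected distance from $P_{W_j}$ is at most $4^{-j}$. Let $I(V;X^n)\le r(n)$, and resample $V$. By (1), (4), Lemma 2 and (i),
$$G_n(V\mid\theta^*)\le G_n(V\mid W_j)\le E\,\bar d(P_{W_j,V},P_{W_j})\le2\cdot4^{-j}+1/j.$$

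*Learnability.* For $n_{j-1}<n\le n_j$, let $\mathcal H_n=\mathcal Z_j\vee\sigma(X_{>n})$. Since $\Pr(X^n\mid\mathcal H_n,U_j)\le\Pr(X^n\mid\mathcal H_n)/\Pr(U_j\mid\mathcal H_n)$,
$$\iota_n(\theta^*)\le\iota_n(\mathcal H_n)-\log\Pr(U_j)+\log\frac{\Pr(X^n\mid\theta^*)}{\Pr(X^n\mid\mathcal H_n,U_j)}+\log\frac{\Pr(U_j)}{\Pr(U_j\mid\mathcal H_n)}.$$
Both ratios have expectation at most one; for the first, this uses that $\theta^*$ is measurable with respect to $\mathcal H_n\vee\sigma(U_j)$. By the Borel–Cantelli lemma, a.s. both are eventually at most $n^2$.

By (iii) and Markov's inequality, $-\log\Pr(U_j)\le2^{-j}n_{j-1}$ except with probability $2^{3-j}$. Combining this with (ii) and applying the Borel–Cantelli lemma again, we find that a.s.
$$\iota_n(\theta^*)\le3\cdot2^{-j}n+4\log n$$
for all large $n$. Lemma 1(b) shows that $\theta^*$ is learnable. ∎

**Proof of Theorem 2:** If $\theta$ is natural, it determines $\tau$, so $G_n(\theta'\mid\theta)\le G_n(\theta'\mid\tau)$. The second statement follows from Lemma 1(a) and (2).

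For the first statement, fix $j$. By (2) there are a horizon $L$, a signal $V$ with $I(V;X^L)\le L/j$, and a problem $u$ with
$$v(u,V)-v(u,\tau)\ge\Delta(\mu)-1/j.$$
For large $n$, let $B_1,\dots,B_b$ be the first $b=\lfloor n/L\rfloor$ blocks of $L$ outcomes. Consider the planning problem
$$u_n((a_1,\dots,a_b),X^n)=\frac Ln\sum_{i=1}^bu(a_i,B_i).$$
Let $V_n$ consist of $b$ conditionally independent signals, the $i$th drawn from $B_i$ as $V$ is drawn from $X^L$. Then
$$I(V_n;X^n)\le b\,I(V;X^L)\le n/j,\qquad v(u_n,V_n)\ge\frac{bL}n\,v(u,V).$$

We show that in this problem $\theta$ does asymptotically no better than $\tau$. Resample $\theta$. Each $u(a,\cdot)$ has oscillation at most one, and $\mathcal T$ is shift-invariant. So Pinsker's inequality gives
$$v(u_n,\theta)\le v(u_n,(\theta,\tau))\le\frac Ln\sum_{i=1}^b\Big[v(u,\tau)+\sqrt{I(\theta;B_i\mid\tau)/2}\Big].$$
Fix $k$, and let $C_i$ list those of $B_{i-k},B_{i-2k},\dots$ that have positive index. Then
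$$I(\theta;B_i\mid\tau)\le I(C_i;B_i\mid\tau)+I(\theta;B_i\mid\tau,C_i).$$
The first term is at most $c_k=I(X_{\le-(k-1)L};X^L\mid\tau)$, which tends to zero as $k\to\infty$ by (F1). Within each residue class modulo $k$, the second terms add up to at most $I(\theta;X^n\mid\tau)$. By (4),
$$\frac1b\sum_{i=1}^bI(\theta;B_i\mid\tau)\le c_k+\frac kb\,I(\theta;X^n).$$
Let $n\to\infty$ and then $k\to\infty$. By Lemma 1(a) the left side tends to zero, so $\limsup_nv(u_n,\theta)\le v(u,\tau)$.

Thus for each $j$ and all large $n$ there is a signal with information at most $n/j$ and gain over $\theta$ at least $\Delta(\mu)-2/j$. Letting $j$ grow slowly with $n$, we obtain signals $V_n$ with $I(V_n;X^n)=o(n)$ and $\liminf_nG_n(V_n\mid\theta)\ge\Delta(\mu)$.

Apply Theorem 1 with $r(n)=\max\{I(V_n;X^n),I(\theta;X^n)\}$. The resulting $\theta^*$ dominates $\theta$, and
$$G_n(\theta^*\mid\theta)\ge G_n(V_n\mid\theta)-G_n(V_n\mid\theta^*)\ge\Delta(\mu)-o(1).\qquad∎$$

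For Theorem 3 we need a version of the randomization criterion of Blackwell (1953) and Le Cam (1964).

**Lemma 5:** *Let $S$ be a finite-valued signal. There is a function $\hat S$ of $\tau$ and of noise independent of $X$ such that $\hat S$ has the law of $S$ and*
$$\sum_s\Pr(S=s)\,\bar d(P_{S=s},P_{\hat S=s})\le G_n(S\mid\tau).$$

**Proof:** The laws of $(\hat S,X^n)$ obtainable from $\tau$ and independent noise form a convex set $\mathcal C$. It is compact, being a continuous image of the weak* compact set of kernels from $\tau$ to the range of $S$. For each planning problem $u$ whose action set is that range,
$$\min_{\mathcal C}\,[Eu(S,X^n)-Eu(\hat S,X^n)]=Eu(S,X^n)-v(u,\tau)\le G_n(S\mid\tau).$$
These problems form a convex set, and the expression in brackets is affine in each argument. By the minimax theorem, a single $\hat S$ keeps it at most $G_n(S\mid\tau)$ for all $u$.

An arbitrary constant may be added to each $u(s,\cdot)$, so $\hat S$ must have the law of $S$. Maximizing over each Lipschitz function $u(s,\cdot)$ separately gives the inequality. ∎

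**Proof of Theorem 3:**

*Step 1: $\Delta\le2D$.* Let $\epsilon>D(\mu)$. Take a stationary pair $(X,Y)$ with $Y$ coin-driven and $\Pr(X_0\ne Y_0)<\epsilon$. Adjoin the processes $Z$ and $\xi$ of (3), conditionally independently of $X$ given $Y$.

Since $h(Z)=0$, (F2) shows that $X^n$ and $Z$ are conditionally independent given $X_{\le-k}$, for every $k\ge0$. So $P_{X_{\le-k},Z}=P_{X_{\le-k}}$, which converges in mean to $P_\tau$. Taking conditional expectations given $(\tau,Z)$ yields $P_{\tau,Z}=P_\tau$.

Let $V$ be any signal. Keeping its joint law with $(X^n,\tau)$, take it conditionally independent of $Z$ given that pair. Then
$$I(V;X^n\mid\tau,Z)\le I(V;X^n\mid\tau),\qquad I(\tau;X^n\mid Z)\le H(X^n)-H(X^n\mid\tau)\le e_n.$$
The law $Q_Z$ of $(Y_1,\dots,Y_n)$ given $Z$ is $m$-local, and $E\,\bar d(P_Z,Q_Z)\le\epsilon$. Apply Lemma 2 with $S=Z$ twice, to the signals $\tau$ and $(\tau,V)$. Using the convexity of $\bar d$ for the first inequality below, we obtain for $n\ge2m$
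$$E\,\bar d(P_{\tau,V},P_\tau)\le E\,\bar d(P_{\tau,Z,V},P_{\tau,Z})\le2\epsilon+2(2m+1)\sqrt{\frac{e_n+I(V;X^n\mid\tau)}n}.\tag{5}$$
Together with (1), (2) and (4), this gives $\Delta(\mu)\le2\epsilon$.

*Step 2: $D\le\Delta$.* Fix $\delta>0$ and apply Lemma 3 with $\epsilon=\delta$. Let $S=(Z_{1-m},\dots,Z_{n+m})$. For large $n$ we have $I(S;X^n)\le H(S)\le\delta n$. Each value $s$ determines an $m$-local law $Q_s$, and $E\,\bar d(P_S,Q_S)\le\delta$.

With $\hat S$ from Lemma 5,
$$E\,\bar d(P_{\hat S},Q_{\hat S})\le G_n(S\mid\tau)+\delta.$$
By (F1), $\hat S$ is a function of $X_{\le0}$ and independent noise. So $P_{\hat S,X_{\le0}}=P_{X_{\le0}}$ and $I(X_{\le0};X^n\mid\hat S)\le e_n$. Lemma 2 now gives
$$E\,\bar d(P_{X_{\le0}},Q_{\hat S})\le\gamma_n:=G_n(S\mid\tau)+\delta+(2m+1)\sqrt{e_n/n}.$$
Fixing a suitable value of the noise, we obtain a $\mathcal T$-measurable $S_0$ with $E\,\bar d(P_{X_{\le0}},Q_{S_0})\le\gamma_n$.

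For $i\in\mathbb Z$, let $S_i$ be $S_0$ evaluated on the path shifted by $in$ dates, and let $B_i=(X_{in+1},\dots,X_{in+n})$. By (F1), $S_i$ is a function of $X_{\le in}$. Take an optimal coupling of the law of $B_i$ given $X_{\le in}$ with $Q_{S_i}$, using the same measurable rule for every $i$. Draw $C_i\in K^n$ from this coupling given $B_i$, using fresh noise for each $i$.

Given $X_{\le in}$ and all earlier blocks $C_l$, the block $C_i$ has law $Q_{S_i}$. Since $\mathcal T\subset\sigma(X_{\le in})$ up to null sets, the $C_i$ are conditionally independent given $\mathcal T$, with laws $Q_{S_i}$. Concatenate them into a process $Y$, and shift the pair $(X,Y)$ by an independent amount uniform on $\{0,\dots,n-1\}$. The result is a stationary pair with $\Pr(X_0\ne Y_0)\le\gamma_n$.

The process $Y$ is coin-driven. Indeed, let $Z'_t$ record the position of $t$ in its block and the label $S_i$ of that block. By (F1), $h(Z')=0$. The law of $Y$ is obtained by generating each block from its label and an independent uniform variable placed at its first date.

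Hence $D(\mu)\le\gamma_n$ for all large $n$. Let $n\to\infty$ and then $\delta\to0$ to obtain $D(\mu)\le\Delta(\mu)$.

*Step 3: $D=0$ if and only if $\mu$ splits.* If $\mu$ splits, then $D(\mu)=0$ by Lemma 3.

Conversely, let $D(\mu)=0$. Taking $V=X_{\le0}$ in (5) shows that $\beta_n(\mu)\to0$, where $\beta_n$ is defined as in Theorem B. The ergodic component $\nu$ is a function of $X_{\le-k}$ for every $k$. So $P_{X_{\le0}}$ and $P_\tau=\lim_kP_{X_{\le-k}}$ are also the corresponding conditional laws under almost every $\nu$. Thus $\beta_n(\mu)$ is the average of the $\beta_n(\nu)$, and $\inf_L\beta_L(\nu)=0$ for almost every $\nu$.

Fix such a $\nu$ and a length $L$. Let $R_\tau$ be the product of the laws, given $\tau$, of the successive $L$-blocks of $X^n$, the last possibly incomplete. Coupling block by block, as in Step 2, gives
$$E_\nu\,\bar d(P_{X_{\le0}},R_\tau)\le\beta_L(\nu)+L/n.$$
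By convexity the same bound holds with $P_\tau$ in place of $P_{X_{\le0}}$. Hence $\limsup_n\beta_n(\nu)\le2\inf_L\beta_L(\nu)=0$, and Theorem B applies to $\nu$. ∎

**Proof of Corollary 1:** Suppose $\mu$ splits, so that $D=\Delta=0$. Then $\tau$ is best by Theorem 2. A natural $\theta$ determines $\tau$, so $I(\theta;X^n\mid\tau)\le I(\theta;X^n)=o(n)$. Condition 3 follows from (5).

Suppose $\mu$ does not split, so that $\Delta>0$. Theorem 2 shows that conditions 1 and 2 fail. Applied to $\theta=\tau$ and combined with (1), it shows that condition 3 fails.

Given countably many learnable $\theta_i$, choose $r(n)=o(n)$ that eventually exceeds each $I(\theta_i;X^n)$. Theorem 1 gives a natural representation dominating them all. Apply Theorem 2 to it and use the triangle inequality for gains. ∎

**Proof of Theorem 4:** The construction combines the random spacers of Ornstein and Shields (1973) with mutually distant words, as in Feldman (1976).

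Let $0<\eta<1/20$, $\eta_k=2^{-k}\eta$ and $q_k=\lceil1/\eta_k\rceil$. Let $K=\{0,1,\dots,q_0\}$, where $0$ is a blank. For each label $a\in\{1,\dots,q_k\}$ we define a random *$k$-word* of length $N_k$. The $0$-word with label $a$ is the letter $a$.

Given the $k$-words, choose $M\ge(k+2)/(\eta_k\eta_{k+1})$ and $q_{k+1}$ *scripts* in $\{1,\dots,q_k\}^M$ with two properties:

(a) in each script, the empirical distribution of labels is within $\eta_k$ of uniform;

(b) segments of two different scripts, of equal length at least $\eta_{k+1}M/2$, agree in at most a fraction $2\eta_k$ of their places.

Independent uniform scripts have both properties with probability tending to one as $M\to\infty$, by Hoeffding's inequality and a union bound over $O(M^3)$ pairs of segments.

A $(k+1)$-word with label $a$ consists of $R$ blanks, then $M$ independent $k$-words labeled by script $a$, then $kN_k-R$ blanks. Here $R$ is independent and uniform on $\{0,\dots,kN_k\}$. Thus $N_{k+1}=(M+k)N_k$.

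*The process.* Fix $\ell$. Let $\nu_{k,a}$ be the law of the $\ell$ letters starting at a uniform place in a $k$-word with label $a$, padded with blanks if needed. Let $\nu_k$ be its average over $a$. By (a),
$$\|\nu_{k+1,a}-\nu_k\|\le2\eta_k+\ell/N_k.\tag{6}$$
These bounds are summable. So the $\nu_{k,a}$ converge, uniformly in $a$, to the marginals of a stationary law $\mu$.

*The tail field is trivial.* Put date 1 at a uniform place in a $k'$-word, where $k'>k$. With probability $1-o(1)$ as $k\to\infty$, uniformly in $k'$, dates $1,\dots,\ell$ lie in one $(k+1)$-word, more than $kN_k$ places from its ends.

Condition on that word's position and label and on everything outside it. Its spacer $R$ is still uniform. So date 1 is uniform over $kN_k+1$ consecutive places of its concatenated $k$-words, and these places include at least $k-1$ whole $k$-words. The conditional law of $X^\ell$ is therefore within $o(1)$ of its law under $\mu$.

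Letting $k'\to\infty$, we see that under $\mu$ the joint law of $X^\ell$ and any finite string of outcomes after date $N_{k+1}$ is within $o(1)$ of the product of its marginals, uniformly over such strings. Hence $X^\ell$ is independent of $\mathcal T$ for every $\ell$, and $\mathcal T$ is trivial.

*Separation.* We claim that segments of equal length $\ell\ge\eta_kN_k$, taken from $k$-words with different labels, are at distance at least $\prod_{i<k}(1-5\eta_i)\ge1-10\eta$. This is clear for $k=0$.

Consider two such segments at level $k+1$, so that $(k+2)N_k\le\eta_k\ell$. Discard the places where either segment has a blank added at this level. Then discard the incomplete $k$-words at the two ends of what remains of the first segment. This removes at most $2\eta_k\ell$ places, and leaves at least $\eta_{k+1}M/2$ consecutive $k$-words of the first segment.

Each of these overlaps at most two $k$-words of the second segment, at a constant offset. Overlaps shorter than $\eta_kN_k$ cover at most $\eta_k\ell$ places. By (b), applied to each of the two alignments, overlaps between equal labels cover at most $2\eta_k\ell$ places. The induction hypothesis applies to all other overlaps, which proves the claim.

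*The gain.* Let $n=\lceil\eta_kN_k\rceil$, and let $E_a\subset K^n$ be the set of segments of $k$-words with label $a$. These sets are at distance at least $1-10\eta$ from one another. Let $V=a$ if $X^n\in E_a$, and $V=0$ if there is no such $a$.

By (6), summed over levels from $k$ on, the law of $V$ is within $o(1)$ of uniform on $\{1,\dots,q_k\}$. Also $I(V;X^n)\le\log(q_k+1)=o(n)$, since $n\ge1/\eta_{k-1}$. Consider the planning problem
$$u(a,x)=-\min_{y\in E_a}\rho(x,y).$$
The signal $V$ earns $-o(1)$. The trivial signal $\tau$ earns at most $-(1-10\eta)+o(1)$. Hence $\Delta(\mu)\ge1-10\eta$, and it suffices to take $\eta<\epsilon/10$. ∎
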